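# Detecting structural breaks in independent functional data without second moments: the exact tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully functional test of Aue, Rice and Sönmez (2018) compares the maximal norm of a CUSUM process with a Gaussian law built from estimated eigenvalues. Its theory requires more than two moments. This paper determines how far that requirement can be relaxed for independent, identically distributed curves. The eigenvalues may come from the lag-zero covariance estimator or, if the errors are integrable, from the Bartlett estimator with bandwidth $O(n^{1/3})$. The $p$-value is shown to be asymptotically uniform if and only if $t^2P(\|\varepsilon\|>t)$ is negligible compared with the Hilbert–Schmidt norm of the second moment operator truncated at $t$. This class contains errors for which the test statistic diverges and the CUSUM process has no nonzero limit under any scaling. Outside the class, the asymptotic size is still at most an absolute multiple of the nominal level. The proofs rest on a dimension-free comparison between the tails of a weighted empirical process and of the Brownian bridge with the same covariance. An example shows that the size bound fails for one-dependent errors.

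## 1 Introduction

This paper is concerned with the moment conditions needed to test for a break in the mean of a sequence of curves. Early procedures, such as that of Berkes et al. (2009), project the data onto a few principal components. Sharipov et al. (2016) and Aue, Rice and Sönmez (2018), the latter henceforth ARS, work instead with the norm of the functional cumulative sum (CUSUM) process. ARS obtain critical values by inserting estimated eigenvalues into the Gaussian limit. One advantage they emphasize is that $p>2$ moments suffice, where principal component methods are usually analyzed under four. Their simulations also include $t$-distributed errors with two degrees of freedom, which their theory does not cover.

More than two moments remains the usual assumption; see, for example, Kirch et al. (2026). For independent curves, the classical invariance principle in Hilbert space reduces it to two. Heavier tails have been handled by changing the statistic, as in Wegner and Wendler (2024) and Li et al. (2023). For independent data one can also change the calibration to a permutation test. None of this shows where the test of ARS itself stops being correct.

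The purpose of this paper is to locate that boundary for independent, identically distributed (iid) errors, with the lag-zero and Bartlett estimators specified in Assumption 2.1. A necessary and sufficient tail condition is given for the test to have exact asymptotic size at all levels. The condition is strictly weaker than the existence of a Gaussian limit for the CUSUM process, because the statistic and its critical value may diverge together. It involves the directions of the large curves as well as their norms. When it fails, the test is strictly conservative along a subsequence at all small levels, and its asymptotic size never exceeds an absolute multiple of the level.

The closest earlier results concern real-valued data. Giné et al. (1997) characterized the asymptotic normality of Student's statistic, and Csörgő et al. (2003) the convergence of the whole self-normalized partial sum process. In the present problem only the law of one supremum is given, and the necessity statement appears to be new even in dimension one. Aue et al. (2008) described the limits of permuted CUSUM processes for stable attraction. The description used below, by a Gaussian part and jumps at uniform times, goes back to Kallenberg (1973). Related limits of quadratic forms are studied by Bhattacharya et al. (2024), and O'Brien (1980) linked tail conditions to negligibility of the sample maximum. The comparison inequality extends that of Dvoretzky et al. (1956) to weights in a Hilbert space. Its proof adapts the generalized moment method that Eaton (1974) and Pinelis (1994) developed for Rademacher sums.

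Section 2 states the main results, Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2 Main results

Observations take values in $H=L^2[0,1]$. The Hilbert–Schmidt norm of an operator is denoted by $\|\cdot\|_2$. All results concern the null hypothesis of no break,
$$X_i=\mu+\varepsilon_i,\qquad i=1,\dots,n.$$
The detector of ARS is
$$T_n=\max_{1\le k\le n}\|S^0_{n,k}\|^2,\qquad S^0_{n,k}=\frac1{\sqrt n}\sum_{i=1}^k(X_i-\bar X_n).$$
Let $\hat k$ be the smallest maximizer. Let $\hat e_i$ be the residuals after subtracting separate sample means on $i\le\hat k$ and $i>\hat k$. With Bartlett weights and bandwidth $h\ge1$, the covariance estimator of ARS is
$$\hat C=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}h\Big)_+\hat e_i\otimes\hat e_j .$$

For a nonnegative trace class operator $A$, let $\Gamma_A$ be the Brownian bridge in $H$ with covariance $A$. Put
$$M_A=\sup_{0\le x\le1}\|\Gamma_A(x)\|^2=\sup_{0\le x\le1}\sum_\ell\lambda_\ell(A)B_\ell^2(x),\qquad G_A(u)=P(M_A\ge u),$$
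where the $B_\ell$ are independent standard Brownian bridges. Apart from Monte Carlo error, the $p$-value of the test is
$$\hat p_n=G_{\hat C}(T_n).$$

**Assumption 2.1.** The errors are iid copies of a nonconstant random element $\varepsilon$ whose law does not depend on $n$. Moreover, either

(a) $h=1$; or

(b) $E\|\varepsilon\|<\infty$ and $h=O(n^{1/3})$.

Case (a) is the lag-zero estimator and involves no moment. Case (b) includes the bandwidths $n^{1/3}$, $n^{1/4}$ and $n^{1/5}$ considered by ARS.

### 2.1 The exact tail condition

Define
$$\Psi(t)=\big\|E[\varepsilon\otimes\varepsilon\,1\{\|\varepsilon\|\le t\}]\big\|_2 .$$

**Theorem 2.1.** *Under Assumption 2.1, $P(\hat p_n\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$ if and only if*
$$\lim_{t\to\infty}\frac{t^2P(\|\varepsilon\|>t)}{\Psi(t)}=0.\tag{2.1}$$
*If (2.1) fails, there are $\rho<1$, $\alpha_0>0$ and a subsequence along which $\limsup P(\hat p_n\le\alpha)\le\rho\alpha$ for all $\alpha\in(0,\alpha_0]$.*

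In dimension one, (2.1) describes the domain of attraction of the normal law. The studentized CUSUM maximum therefore converges to Kolmogorov's distribution exactly on that domain. In infinite dimensions, the Hilbert–Schmidt norm in (2.1) cannot be replaced by the trace, as Section 3.1 shows.

### 2.2 The size of the test for arbitrary tails

Let $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X_n)\otimes(X_i-\bar X_n)$ be the ordinary sample covariance, and let $\tilde p_n=G_{\hat\Sigma}(T_n)$.

**Theorem 2.2.** *There is an absolute constant $K$ such that the following hold for all $\alpha\in(0,1)$.*

*(a) For every $n$ and every exchangeable sample $X_1,\dots,X_n$, $\;P(\tilde p_n\le\alpha)\le K\alpha$.*

*(b) Under Assumption 2.1, $\;\limsup_nP(\hat p_n\le\alpha)\le K\alpha$.*

Theorem 2.2 and the necessity part of Theorem 2.1 both depend on the next inequality.

**Theorem 2.3.** *There is an absolute constant $K$ with the following property. If $y_1,\dots,y_n\in H$, $C=\sum_jy_j\otimes y_j$, and $U_1,\dots,U_n$ are independent and uniform on $[0,1]$, then*
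$$P\Big(\sup_{0\le x\le1}\Big\|\sum_{j=1}^ny_j\big(1\{U_j\le x\}-x\big)\Big\|^2>u\Big)\le K\,P(M_C>u),\qquad u>0 .$$

For equal real weights, this is the Dvoretzky–Kiefer–Wolfowitz inequality with an unspecified constant. For general weights, the right-hand side retains the entire spectrum of $C$. This is needed here, since the critical value depends on all the eigenvalues.

## 3 Examples

### 3.1 Errors near the boundary

**Corollary 3.1.** *Let Assumption 2.1 hold, and call the test exact if $\hat p_n$ is asymptotically uniform.*

*(a) The test is exact if $t^2P(\|\varepsilon\|>t)\to0$. Every law on $[0,\infty)$ without this property is the law of $\|\varepsilon\|$ for some symmetric $\varepsilon$ that violates (2.1).*

*(b) The test is exact if $\varepsilon$ is a finite linear combination of basis functions with independent $t_2$-distributed coefficients.*

*(c) There is a symmetric $\varepsilon$ for which the test is exact, although $T_n\to\infty$ in probability and no deterministic rescaling of the process $S^0_{n,\lfloor nx\rfloor}$ has a nonzero weak limit.*

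Part (a) gives the weakest sufficient condition that involves only the norm. Part (b) covers errors of the kind simulated by ARS. By part (a), exactness is lost when the same norms are spread over sufficiently many directions. That change leaves the trace of the truncated second moment operator unaltered.

### 3.2 The constant in Theorem 2.2(a) exceeds one

Let $e_0,e_1,\dots$ be orthonormal. Consider the list made of $r$ copies each of $e_0$ and $-e_0$, together with $\pm N^{-1/3}e_i$ for $i=1,\dots,N$. Let the sample be a random permutation of this list.

Lemma A.4 applies with $\tau=\infty$ and $\kappa_*=0$. As $N\to\infty$, it shows that $\tilde p_n$ converges in law to the $\chi_1^2$ tail probability at $S^2/(2r)$, where $S$ is a sum of $2r$ random signs. For $r=2$, the nominal 5% test has limiting size $1/8$. The case $r=1$ gives
$$K\ge\frac1{2P(\chi^2_1>2)}>3.17.$$
This is the optimal constant for real Rademacher sums found by Bentkus and Dzindzalieta (2015).

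### 3.3 Dependent errors

Theorem 2.2(b) does not extend to the simplest time series, even with the bandwidth used in the simulations of ARS.

**Proposition 3.1.** *Let $1\le p<4/3$ and $h=n^{1/4}$. There are iid symmetric $\eta_i$ with $E\|\eta_i\|^p<\infty$ such that, for $\varepsilon_i=\eta_i+\eta_{i-1}$, $\hat p_n\to0$ in probability along a subsequence.*

## 4 Conclusions

Under Assumption 2.1, the moment condition of the fully functional test can be weakened to (2.1) and no further, if exact asymptotic size at all levels is required. It can be dropped if size control up to an absolute factor is enough. The constant $K$ has not been evaluated. The boundary for dependent errors is not determined here, and nothing is claimed about confidence intervals for the break date.

## Appendix: Proofs

Throughout, $g,g_0,g_1,\dots$ are independent standard normal variables, and $\lesssim$ and $\gtrsim$ hide positive absolute constants. For $y_j$ and $C\ne0$ as in Theorem 2.3, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C$. Write
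$$\xi_j(x)=1\{U_j\le x\}-x,\qquad Z=\sum_jy_j\xi_j,\qquad\tau=\operatorname{tr}C,$$
$$Q=\sum_\ell\lambda_\ell g_\ell^2,\qquad\bar F(v)=P(Q>v).$$
*Time reversal* refers to replacing $U_j$ by $1-U_j$ and $x$ by $1-x$. It changes the sign of every $\xi_j(x)$ away from the jump times.

### A.1 Proof of Theorem 2.3

The first lemma compares $Z(x)$ with a Gaussian vector whose variance decreases quadratically as $x$ moves away from $1/2$.

**Lemma A.1.** *Let $b(x)=\frac14\big(1-\frac13(x-\frac12)^2\big)$. For $0<x<1$ and $a\in\mathbb R$,*
$$E(\|Z(x)\|^2-a)_+^8\le E(b(x)Q-a)_+^8 .$$

*Proof.* Write $b=b(x)$. It is first shown that, if $\psi=f^6$ with $f\ge0$ convex, then
$$x(1-x)\int_0^1\psi\le b\,[(1-x)\psi(0)+x\psi(1)].\tag{A.1}$$
By continuity and scaling, assume $\psi(0)=e^r$ and $\psi(1)=e^{-r}$. Put $\vartheta=\tanh(r/2)$ and $z=2x-1$. Bound $f$ by its chord, and use $\cosh(\gamma r)-1\le\gamma^2(\cosh r-1)$ for $|\gamma|\le1$. This gives
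$$\int_0^1\psi\le\frac17\sum_{i=-3}^3\cosh\frac{ir}3\le1+\frac49(\cosh r-1)=\cosh^2(r/2)\Big(1-\frac{\vartheta^2}9\Big).$$
On the other hand,
$$\frac{\psi(0)}x+\frac{\psi(1)}{1-x}=4\cosh^2(r/2)\Big[1+\frac{(\vartheta-z)^2}{4x(1-x)}\Big]\ge4\cosh^2(r/2)\,[1+(\vartheta-z)^2].$$
Now $4b=1-z^2/12\ge1/3$, and $(\vartheta-z)^2/3+\vartheta^2/9\ge z^2/12$ by the Cauchy–Schwarz inequality. This proves (A.1).

Next let $\phi(t)=(t^2+c)_+^8$, so that $\phi''(t)=16(t^2+c)_+^6(15t^2+c)$. This is a sum of sixth powers of nonnegative convex functions. For $c\le0$, write $15t^2+c=15(t^2+c)+14|c|$. For $c>0$, scale to $c=1$ and note that $(1+t^2)(1+15t^2)^{1/6}$ has second derivative
$$(7+35t^2+700t^4)(1+15t^2)^{-11/6}>0.$$

Fix $t_0$ and put $\Phi(t)=E\phi(\sqrt t\,\xi_1(x)+w_t)$, where $w_t=t_0+\sqrt{(1-t)b}\,g$. Gaussian integration by parts gives, for $0<t<1$,
$$2\Phi'(t)=E\Big[x(1-x)\int_0^1\psi-b\{(1-x)\psi(0)+x\psi(1)\}\Big],$$
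with $\psi(r)=\phi''(\sqrt t(r-x)+w_t)$. By (A.1), $\Phi(1)\le\Phi(0)$.

As a function of a single $\xi_j(x)$ with $y_j\neq0$, the quantity $(\|Z(x)\|^2-a)_+^8$ is a multiple of a translate of some such $\phi$. The $\xi_j(x)$ may therefore be replaced by $\sqrt b\,g_j$ one at a time. ∎

**Lemma A.2.** *Let $\Lambda(s)=\log Ee^{sQ}$. For every $v>0$, either $\bar F(v)\gtrsim1$, or there is $s>0$ such that $D=s(v-\tau)\ge3$, $\;sv-\Lambda(s)\ge D/2$, and*
$$\bar F(v+1/s)\gtrsim\bar F(v),\qquad\bar F(v+t/s)\lesssim(e^{-t}+e^{-2t})\bar F(v)\quad(t\in\mathbb R).\tag{A.2}$$

*Proof.* Consider any positively weighted sum of independent $\chi_1^2$ variables, with mean $m$, standard deviation $\sigma$ and density $f$. It is self-decomposable, hence unimodal (Yamazato, 1978). Its mode is therefore within $\sqrt3\sigma$ of $m$ (Johnson and Rogers, 1951).

The sum exceeds $m+5\sigma$ with probability $\gtrsim1$. Indeed, any sequence of standardized sums of this kind has a subsequence converging in law to some $\mu_0g_0+\sum_\ell\mu_\ell(g_\ell^2-1)$ with $\mu_\ell\ge0$ and variance one. Such a limit is unbounded above. Monotonicity of $f$ beyond the mode and Chebyshev's inequality now give
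$$f\le4/\sigma\ \text{ on }[m+2\sigma,\infty),\qquad f\gtrsim1/\sigma\ \text{ on }[m+2\sigma,m+5\sigma].\tag{A.3}$$

If $v\le\tau+3\Lambda''(0)^{1/2}$, then $\bar F(v)\gtrsim1$. Otherwise choose $s>0$ such that $v=\Lambda'(s)+3\sigma$, where $\sigma^2=\Lambda''(s)$. After tilting by $e^{sQ}$, the variable $Q$ is again a weighted $\chi^2$ sum. It has mean $v-3\sigma$, standard deviation $\sigma$ and a density $f_s$. Moreover,
$$\bar F(y)=e^{\Lambda(s)-sy}I(y),\qquad I(y)=\int_0^\infty e^{-sr}f_s(y+r)\,dr\le1 .$$

Suppose $s\sigma\le1$. Then $I(v)\gtrsim1$ by (A.3). Since $\Lambda''$ increases, $sv-\Lambda(s)\le s^2\sigma^2/2+3s\sigma\le4$. Hence $\bar F(v)\gtrsim1$.

Suppose $s\sigma>1$. Then (A.3) gives $I\gtrsim1/(s\sigma)$ on $[v,v+1/s]$. It also gives $I(v+t/s)\le4/(s\sigma)$ for $t\ge-s\sigma$. For $t<-s\sigma$, use $I\le1\le|t|/(s\sigma)$. These bounds imply (A.2). Finally, $D\ge3s\sigma\ge3$, and convexity of $\Lambda'$ gives $\Lambda(s)\le s(\tau+v)/2$. ∎

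*Proof of Theorem 2.3.* Put $v=4u$. Since $P(M_C>u)\ge\bar F(v)$, only the second alternative of Lemma A.2 needs attention. Let $w=(sv)^{-1/2}\le1$. It is shown that
$$P(\sup\|Z\|^2>u)\lesssim(1+Dw)\bar F(v)\lesssim P(M_C>u).\tag{A.4}$$

*The Gaussian lower bound.* For integers $0\le i\le Dw/4$, put
$$x_i=\frac12+\frac iD,\qquad Q_i=\frac{\|\Gamma_C(x_i)\|^2}{x_i(1-x_i)},\qquad E_i=\{Q_i>v+1/s\}.$$
Since $(1+w^2)(1-w^2/4)\ge1$, each $E_i$ implies $M_C>u$. By (A.2), $P(E_i)\gtrsim\bar F(v)$.

For $i<j$, the correlation $\varrho$ of $B_1(x_i)$ and $B_1(x_j)$ satisfies $1/3\le\varrho^2\le1-(j-i)/D$. Thus $\gamma=(1-\varrho)/(1+\varrho)$ lies between $(j-i)/(4D)$ and $1/2$. The average $(Q_i+Q_j)/2$ has the law of $(Q+\gamma Q')/(1+\gamma)$, where $Q'$ is an independent copy of $Q$. By (A.2) and convexity of $\Lambda$,
$$P(E_i\cap E_j)\le E\bar F\big(v+\gamma(v-Q')\big)\lesssim\bar F(v)\sum_{m=1}^2e^{\Lambda(m\gamma s)-m\gamma sv}\lesssim\bar F(v)e^{-(j-i)/8}.$$
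The inequality $P(\bigcup_iE_i)\ge(\sum_iP(E_i))^2/\sum_{i,j}P(E_i\cap E_j)$ now yields the right half of (A.4).

*The upper bound.* Let $\mathcal F_x$ be the filtration generated by the $\xi_j$, and put $L(x)=\sum_j\|y_j\|^2\xi_j(x)$. Fix $x'\in(0,1)$. For $x\le x'$ and $\rho=(1-x')/(1-x)$,
$$N(x):=E\big[\|Z(x')\|^2\,\big|\,\mathcal F_x\big]=\rho^2\|Z(x)\|^2+\rho(1-\rho)\{(1-x)\tau-L(x)\}.$$
Let $b=b(x')$, and let $t$ be bounded below by an absolute constant. Doob's inequality, Lemma A.1 and integration of (A.2) give
$$P\Big(\sup_{x\le x'}4sN(x)\ge4bsv+t\Big)\le E\big(4bs(Q-v)-t+1\big)_+^8\lesssim e^{-t}\bar F(v).\tag{A.5}$$

First take $x'=0.01$, for which $4b<0.93$. If $\|Z(x)\|^2>u$ for some $x\le x'$, then $4sN(x)\ge0.98\,sv$. By (A.5), this has probability $\lesssim\bar F(v)$. Time reversal gives the same bound for $x\ge0.99$.

Time reversal also changes the sign of $L$. On $[0.01,0.99]$ it therefore suffices, at the cost of a factor two, to consider exceedances at which $L(x)\le0$. Divide this interval into equal cells of length $\Delta$, where $\Delta$ is between $\frac12\min(1/D,w)$ and $\min(1/D,w)$.

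Let $x'$ be the right end of a cell containing such an exceedance $x$. Put $z=x-\frac12$, $z'=x'-\frac12$ and $r=|z'|/w$. The identity $\rho(1-\rho)(1-x)=x'(1-x')-\rho^2x(1-x)$ gives
$$4sN(x)\ge sv-(1-\rho^2)D-4s\tau(z'^2-\rho^2z^2).$$
Here $1-\rho^2\lesssim\Delta$, $\;z'^2-\rho^2z^2\lesssim|z'|\Delta$ and $s\tau\le w^{-2}$. Also $4bsv=sv-r^2/3$. Hence, for absolute constants $c_1$ and $c_2$,
$$4sN(x)\ge4bsv+r^2/3-c_1(1+r)\ge4bsv+r^2/4-c_2 .$$
By (A.5), the cell contributes $\lesssim e^{-r^2/4}\bar F(v)$. The sum over all cells is $\lesssim(1+w/\Delta)\bar F(v)\lesssim(1+Dw)\bar F(v)$. This proves (A.4). ∎

### A.2 Limits for deterministic weights

Express all vectors in an eigenbasis of $C$, so that they become elements of $\ell^2$. For $I\subset\mathbb N$, let $y^I$ be the restriction of $y$ to the coordinates in $I$, and put
$$V^I(x)=\sum_{\ell\in I}\{Z_\ell^2(x)-\lambda_\ell x(1-x)\},\qquad V=V^{\mathbb N}.$$
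Then
$$\sup\|Z\|^2-\tau/4=\sup_x\{V(x)-\tau(x-\tfrac12)^2\}.\tag{A.6}$$

**Lemma A.3.** *For $0<\eta\le1/4$,*
$$E\sup_x|V^I(x)|^2\lesssim\sum_{\ell\in I}\lambda_\ell^2,\qquad E\sup_{|x-1/2|\le\eta}|V^I(x)-V^I(\tfrac12)|^2\lesssim\eta\sum_{\ell\in I}\lambda_\ell^2 .$$
*The same bounds hold with $\Gamma_C$ in place of $Z$.*

*Proof.* One has
$$V^I(x)=\sum_{i\ne j}\langle y_i^I,y_j^I\rangle\xi_i(x)\xi_j(x)+(1-2x)\sum_j\|y_j^I\|^2\xi_j(x).$$
After division by $(1-x)^2$ and $1-x$, respectively, the two sums are martingales. Their variances are
$$2\Big(\frac x{1-x}\Big)^2\sum_{i\ne j}\langle y_i^I,y_j^I\rangle^2\qquad\text{and}\qquad\frac x{1-x}\sum_j\|y_j^I\|^4.$$
Note that $\sum_{i,j}\langle y_i^I,y_j^I\rangle^2=\sum_I\lambda_\ell^2$. Apply Doob's inequality on $[0,\frac12]$ and on $[\frac12,\frac12+\eta]$, and then reverse time. In the Gaussian case, $V^I(x)/(1-x)^2$ is itself a martingale. ∎

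Call a finite family $(y_j)$ a *configuration* if $\|C\|_2=1$. Order it by decreasing norm and pad it with zeros. Then
$$\lambda_\ell\le\ell^{-1/2},\qquad\|y_j\|^4\le1/j,\qquad\|y_j^{(d,\infty)}\|^2\le\lambda_{d+1}.$$
The last bound follows from $y_j\otimes y_j\le C$. Consequently, every sequence of configurations has a subsequence along which
$$\lambda_{n,\ell}\to\lambda_\ell,\qquad y_{n,j}\to\beta_j\text{ in norm},\qquad\tau_n\to\tau\in[1,\infty].\tag{A.7}$$

The limiting objects are as follows. Let $R=\operatorname{diag}(\lambda_\ell)-\sum_j\beta_j\otimes\beta_j$, a nonnegative compact operator. Define $\zeta=\sum_j\beta_j\xi_j+\Gamma_R$ coordinatewise, with independent summands. Let $\mathcal V^I$ be formed from $\zeta$ as $V^I$ is from $Z$. Let $\mathcal V_*^I$ be formed in the same way from $(\sqrt{\lambda_\ell}B_\ell)$.

Put $J=[0,1]$ if $\tau<\infty$ and $J=\{\frac12\}$ if $\tau=\infty$, with $\infty\cdot0=0$. Let $\kappa_*\geq0$ be given by $\kappa_*^2=(1-\sum_\ell\lambda_\ell^2)/8$. With $g$ independent of everything else, set
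$$T=\sup_{x\in J}\{\mathcal V(x)-\tau(x-\tfrac12)^2\}+\kappa g,\qquad M=\sup_{x\in J}\{\mathcal V_*(x)-\tau(x-\tfrac12)^2\}+\kappa_*g .$$

**Lemma A.4.** *Assume (A.7). Along a further subsequence, and for some $\kappa\in[0,\kappa_*]$,*
$$\sup\|Z_n\|^2-\tau_n/4\xrightarrow{\mathcal D}T,\qquad M_{C_n}-\tau_n/4\xrightarrow{\mathcal D}M .$$
*The law of $M$ is continuous. If $\sum_j\|y_{n,j}\|^4\to0$, then $T$ and $M$ have the same law. The second limit also holds for $M_{C_n'}$ whenever $C_n'\ge0$ and $\|C_n'-C_n\|_2+|\operatorname{tr}(C_n'-C_n)|\to0$.*

*Proof.* Let $j_n\to\infty$ so slowly that $\sum_{j\le j_n}\|y_{n,j}-\beta_j\|\to0$. Consider the first $d$ coordinates. The terms of $Z_n$ with $j\le j_n$ converge uniformly in probability to $\sum_j\beta_j\xi_j$, by Doob's inequality.

The remaining terms form an independent weighted empirical process. Its largest weight tends to zero and its covariance tends to $R$. It therefore converges to $\Gamma_R$, by Lindeberg's theorem and the tightness of such processes (Shorack and Wellner, 1986, Section 3.3). Thus $Z_n$ converges to $\zeta$ in any finite set of coordinates. The bounds of Lemma A.3 pass to the limit, so the series $\mathcal V^I$ converge uniformly in probability.

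If $\tau<\infty$, then $\sum_{\ell>d}\lambda_{n,\ell}^2\le\tau_n/\sqrt d$. Hence $\kappa_*=0$, and the first limit follows from (A.6) and Lemma A.3.

If $\tau=\infty$, Lemma A.3 shows that (A.6) equals $V_n(\frac12)+o_P(1)$. Let $d_n\to\infty$ so slowly that $\sum_{\ell\le d_n}(\lambda_{n,\ell}-\lambda_\ell)^2\to0$. The coordinates in $(d,d_n]$ are negligible as $n\to\infty$ and then $d\to\infty$.

For $I_n=(d_n,\infty)$, the variable $V_n^{I_n}(\frac12)$ is a quadratic form in the random signs $2\xi_j(\frac12)$. Its matrix has zero diagonal and operator norm at most $d_n^{-1/2}$. Its variance is
$$\frac18\Big(\sum_{\ell\in I_n}\lambda_{n,\ell}^2-\sum_j\|y_{n,j}^{I_n}\|^4\Big),\tag{A.8}$$
which tends along a subsequence to some $\kappa^2\le\kappa_*^2$.

This form is asymptotically normal and independent of the first $d$ coordinates of $Z_n(\frac12)$. To see this, take $j_n=o(d_n)$ and delete the first $j_n$ rows and columns of its matrix. The change is $o_P(1)$. Each remaining sign has vanishing influence on the quadratic form and on the $d$ linear forms, where influence means the sum of the squared coefficients involving that sign. For multilinear polynomials of bounded degree and variance with vanishing maximal influence, signs may be replaced by standard normal variables without changing limit laws (Mossel et al., 2010). Apply this to linear combinations of the forms.

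After the replacement, compress the matrix to the orthogonal complement of the $d$ coefficient vectors. The perturbation has rank at most $2d$ and vanishing norm, so the centered form changes by $o_P(1)$. The compressed form is independent of the linear forms and is asymptotically normal by Lyapunov's theorem. This proves the first limit.

The Gaussian limit follows from the same splitting of coordinates, which are now independent. The argument uses only convergence of the eigenvalues, the Hilbert–Schmidt norm and the trace, so it applies to $C_n'$ as well. If $\sum_j\|y_{n,j}\|^4\to0$, then all $\beta_j$ vanish and $\kappa=\kappa_*$ by (A.8).

It remains to prove continuity. If $\tau=\infty$, then $M$ has an independent normal or $\chi^2$ summand. If $\tau<\infty$, then $\lambda_1>0$ and
$$M+\tau/4=\sup_x\Big\{\sum_\ell\lambda_\ell B_\ell^2(x)+c\,x(1-x)\Big\},\qquad c=\tau-\sum_\ell\lambda_\ell\ge0.$$
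The supremum is attained in $(0,1)$. It is therefore a strictly convex function of the coefficient of $\sin(\pi x)$ in $B_1$, when all other coefficients are fixed. Such a function takes each value at most twice, so $M$ has no atoms. ∎

The last argument also shows that $G_A$ is continuous for every $A\ne0$.

### A.3 Jumps make the far tail strictly lighter

**Lemma A.5.** *In Lemma A.4, $\limsup_{u\to\infty}P(T>u)/P(M>u)\le1$. The inequality is strict if $\beta_1\ne0$.*

*Proof.* If $\lambda_1=0$, then $\beta_1=0$, $T=\kappa g$ and $M=\kappa_*g$, and the claim is clear. Assume that $\lambda=\lambda_1>0$, let $d$ be its multiplicity, and put $s_0=2/\lambda$.

*Step 1: a strict bound on Laplace transforms.* Let $\chi(t)=e^{-t^2/2}\cosh t$, which decreases strictly in $|t|$ from $\chi(0)=1$. For $0<s<2/\max_I\lambda_\ell$,
$$Ee^{s\mathcal V^I(1/2)}\le E\chi\big(g\sqrt{s/2}\,\|\beta_1^I\|\big)\;Ee^{s\mathcal V_*^I(1/2)}<\infty.\tag{A.9}$$
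For finite $I$, let $\omega$ have independent $N(0,s/2)$ coordinates on $I$. Then
$$Ee^{s\|\zeta^I(1/2)\|^2}=Ee^{\langle\omega,2\zeta^I(1/2)\rangle}=E\Big[e^{\sum_I\lambda_\ell\omega_\ell^2/2}\prod_j\chi(\langle\omega,\beta_j^I\rangle)\Big].$$
Without the product, the right side is the corresponding Gaussian expectation. Reweighting by the exponential factor keeps the $\omega_\ell$ independent, centered and normal, and does not decrease their variances. Discarding the factors with $j>1$ gives (A.9). Fatou's lemma extends it to infinite $I$.

*Step 2: separating the Gaussian directions of largest variance.* Let $H_0$ be the part of the top eigenspace that is orthogonal to every $\beta_j$, and let $d_0=\dim H_0$. Rotate the top eigenspace so that $H_0$ is spanned by the first $d_0$ coordinates. On $H_0$, the operator $R$ is $\lambda$ times the identity. On $H_0^\perp$ it has norm $\lambda'<\lambda$, by compactness. Hence
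$$T=\sup_{x\in J}\{\lambda|B(x)|^2+Y(x)\},$$
where $B$ is a standard $d_0$-dimensional Brownian bridge independent of
$$Y(x)=\mathcal V^{(d_0,\infty)}(x)-d_0\lambda x(1-x)-\tau(x-\tfrac12)^2+\kappa g.$$
The process $Y$ is almost surely continuous at $\frac12$ relative to $J$. Moreover,
$$E\exp(s\sup_JY)<\infty\quad\text{for some }s>s_0.\tag{A.10}$$

To prove (A.10), recall that Gaussian concentration gives $Ee^{sM_A}<\infty$ for $s<2/\lambda_1(A)$. Split the coordinates at some $d'\ge d$.

The variable $\sup_J\mathcal V^{(d',\infty)}$ has exponential moments of all orders below $2/\lambda_{d'+1}$. For $\tau=\infty$ this is (A.9). For $\tau<\infty$ it follows from Theorem 2.3 by passing to the limit. These orders tend to infinity with $d'$.

On the finitely many coordinates in $(d_0,d']$, the maximal squared norm of $\Gamma_R$ has exponential moments of all orders below $2/\lambda'$. That of $\sum_j\beta_j\xi_j$ has all exponential moments. Indeed, any finite number of its terms is bounded, and Theorem 2.3 applies to the remainder, whose covariance can be made arbitrarily small. Since $2/\lambda'>s_0$, Hölder's inequality gives (A.10) when $d'$ is large.

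*Step 3: tail asymptotics.* If $d_0=0$, then (A.10) gives $P(T>u)=O(e^{-su})$ with $s>s_0$. Otherwise put $N=\sup_J\lambda|B|^2$. Then
$$P(N>u)\sim c\,u^{a}e^{-s_0u}$$
for some $c>0$. Here $a=d_0/2-1$ if $J=\{\frac12\}$, and $a=(d_0-1)/2$ if $J=[0,1]$. The second case is the known tail $P(\sup|B|>t)\sim c_{d_0}t^{d_0-1}e^{-2t^2}$ of the Bessel bridge (Gruet and Shi, 1996).

Breiman's (1965) lemma states that, for such a tail, $P(N+Y'>u)\sim Ee^{s_0Y'}P(N>u)$ whenever $Y'$ is independent of $N$ and has an exponential moment of order above $s_0$.

Let $J_\eta=J\cap[\frac12-\eta,\frac12+\eta]$. The supremum of $\lambda|B|^2$ outside $J_\eta$ has an exponential moment of order above $s_0$. By (A.10) and independence, that region contributes negligibly to the tails of both $N$ and $T$. On $J_\eta$, bound $Y$ by its infimum and its supremum, apply Breiman's lemma, and let $\eta\to0$. This gives
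$$P(T>u)\sim c\,u^ae^{-s_0u}\,Ee^{s_0Y(1/2)} .$$

The same formula holds for $M$, with $d$, $\mathcal V_*$ and $\kappa_*$ in place of $d_0$, $\mathcal V$ and $\kappa$. If $d_0<d$, the ratio of the two tails tends to zero. If $d_0=d$, then $\beta_1$ is supported on $I=(d,\infty)$. By (A.9) and $\kappa\le\kappa_*$, the limiting ratio is then at most $E\chi(g\|\beta_1\|/\sqrt\lambda)$. This is at most one, and less than one if $\beta_1\ne0$. ∎

### A.4 Proofs of Theorems 2.1 and 2.2

Take $\mu=0$ without loss of generality. Put $a_n=\|n\hat\Sigma\|_2$. When $a_n>0$, the vectors $y_i=(X_i-\bar X_n)/\sqrt{a_n}$ form a configuration with $\sum_iy_i=0$.

For such weights, $Z(x)=\sum_jy_j1\{U_j\le x\}$ runs through the partial sums of a uniform random permutation. Permuting an exchangeable sample does not change its law. Thus, given the unordered sample, $\tilde p_n$ has the law $\nu_y$ of $G_C(\sup\|Z\|^2)$. Theorem 2.3 and the continuity of $G_C$ give
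$$\nu_y[0,\alpha]\le K\alpha.\tag{A.11}$$
If $a_n=0$, then $\tilde p_n=1$. This proves Theorem 2.2(a).

Now impose Assumption 2.1. There is $c>0$, depending on the law of $\varepsilon$, such that with probability tending to one
$$a_n\ge cn\max(1,\|\bar X_n\|^2).\tag{A.12}$$
Indeed, the sample variance in some fixed direction stays away from zero. Also, half of the sample lies in a fixed ball about the origin. If $\|\bar X_n\|$ exceeds twice its radius, the sample variance in the direction of $\bar X_n$ is at least $\|\bar X_n\|^2/8$.

**Lemma A.6.** *Under Assumption 2.1, $\hat p_n-\tilde p_n\to0$ in probability.*

*Proof.* Put $C'=n\hat C/a_n$. By Lemma A.4, Pólya's theorem and a subsequence argument, it suffices to prove that
$$\|C'-C\|_2+|\operatorname{tr}(C'-C)|=o_P(1).\tag{A.13}$$
Condition on the unordered sample, and let $S_k$ be the partial sums of the randomly ordered $y_i$.

First, $\hat k/n$ stays away from $0$ and $1$ in probability. Doob's inequality for the martingale $S_k/(n-k)$ gives $E\max_{k\le\eta n}\|S_k\|^2\lesssim\eta\tau$ for $\eta\le\frac12$, and likewise at the other end. On the other hand, $\max_k\|S_k\|^2/\tau$ stays away from zero in probability, uniformly over configurations. Indeed, by Lemma A.4 its subsequential limits equal $1/4$ if the traces diverge. Otherwise they are at least a positive multiple of $\sup\zeta_1^2$. This is almost surely positive, because $\zeta_1$ either has a jump or is a nondegenerate Brownian bridge.

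Let $Y\colon H\to\mathbb R^n$ have the randomly ordered $y_i$ as rows. Let $e$ be the centered unit step vector at $\hat k$, and let $W$ be the matrix of Bartlett weights, so that $0\le W\le2h$. Then
$$C'=Y^*(I-ee^\top)W(I-ee^\top)Y,\qquad\|Y^*e\|^2=\frac{n\|S_{\hat k}\|^2}{\hat k(n-\hat k)}=O_P(\tau/n).$$
If $h=1$, then $C-C'=Y^*e\otimes Y^*e$. Since $\tau\le\sqrt n$, this proves (A.13) in case (a).

In case (b), let $\varphi(y,y')$ stand for either $y\otimes y'$ or $\langle y,y'\rangle$. If $i\ne j$ and $k\ne l$ comprise $r$ distinct indices, then under the random ordering
$$|E\langle\varphi(y_i,y_j),\varphi(y_k,y_l)\rangle|\lesssim\tau^2/n^r.$$
To verify this, use $\sum_iy_i=0$ to sum out every index that occurs only once. What remains is bounded by multiples of $\tau^2$ and of $\sum_i\|y_i\|^4\le\tau^2$.

The numbers of such quadruples with $W_{ij}W_{kl}\ne0$ are $O(nh)$, $O(nh^2)$ and $O(n^2h^2)$ for $r=2,3,4$. Hence both the Hilbert–Schmidt norm and the trace of $Y^*WY-C$ are $O_P(\tau\sqrt{h/n})$.

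For the centering, use the trace norm bound
$$\|(A-B)^*(A-B)-A^*A\|_1\le(2\|A\|_2+\|B\|_2)\|B\|_2\tag{A.14}$$
with $A=W^{1/2}Y$ and $B=W^{1/2}ee^\top Y$. Here $\|A\|_2^2=O_P(\tau)$ and $\|B\|_2^2=O_P(h\tau/n)$. The left side of (A.13) is therefore $O_P(\tau\sqrt{h/n})$.

Finally, put $r_i=\|X_i-\bar X_n\|$. Since $\sum_ir_i^4\le a_n^2$, Hölder's inequality gives, for every $t>0$,
$$\tau\le\frac{nt^2}{a_n}+a_n^{-1/3}\Big(\sum_ir_i1\{r_i>t\}\Big)^{2/3}.$$
By (A.12) and $E\|\varepsilon\|<\infty$, it follows that $\tau=o_P(n^{1/3})$. As $h=O(n^{1/3})$, this proves (A.13). ∎

Theorem 2.2(b) follows from part (a) and Lemma A.6.

**Lemma A.7.** *If (2.1) holds, then $\sum_i\|y_i\|^4\to0$ in probability. If (2.1) fails, there is $\eta>0$ such that $P(\max_i\|y_i\|^2\ge\eta)\ge\eta$ along a subsequence.*

*Proof.* Put $q(t)=P(\|\varepsilon\|>t)$ and $a_n'=\|\sum_i\varepsilon_i\otimes\varepsilon_i\|_2$. Then $a_n\le a_n'$, and $a_n'=O_P(a_n)$ by (A.12). Also
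$$\Theta(t):=E\|\varepsilon\|^41\{\|\varepsilon\|\le t\}\le4\int_0^tu^3q(u)\,du .$$
The function $\Psi$ is nondecreasing and eventually positive.

Assume (2.1). Since $\Psi(2t)\le\Psi(t)+4t^2q(t)$, the function $\Psi$ varies slowly. Choose $t_n\to\infty$ with $n\Psi(t_n)\sim t_n^2$. Then $nq(t_n)\to0$ and $n\Theta(t_n)=o(t_n^4)$. Truncation at $t_n$ and the inequalities of Chebyshev and Markov give
$$a_n'/t_n^2\xrightarrow{P}1,\qquad\sum_i\|\varepsilon_i\|^4=o_P(t_n^4).$$
The first claim follows from $\sum_i\|\varepsilon_i-\bar X_n\|^4\le16\sum_i\|\varepsilon_i\|^4$.

Suppose instead that $t_k^2q(t_k)\ge\delta\Psi(t_k)$ for some $\delta>0$ and $t_k\to\infty$. For each $k$, choose $t\le t_k$ with $t^3q(t)\ge\frac12\sup_{u\le t_k}u^3q(u)$. Then $t\to\infty$ with $k$, and
$$\Psi(t)\le2t^2q(t)/\delta,\qquad\Theta(t)\le8t^4q(t).$$
Take $n=\lceil1/q(t)\rceil$. The truncated sum satisfies
$$E\Big\|\sum_i\varepsilon_i\otimes\varepsilon_i1\{\|\varepsilon_i\|\le t\}\Big\|_2^2\le n^2\Psi(t)^2+n\Theta(t)=O(t^4).$$
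With probability tending to $e^{-1}$, exactly one observation has norm above $t$. Call this norm $r$. For a large constant $c'$, with probability at least $1/4$ one has in addition $a_n\le c'r^2$, while another observation lies in a fixed ball. On this event $\max_i\|\varepsilon_i-\bar X_n\|\ge r/4$ for large $k$. Hence $\max_i\|y_i\|^2\ge1/(16c')$. ∎

*Proof of Theorem 2.1.* By Lemma A.6, $\hat p_n$ and $\tilde p_n$ have the same subsequential limit laws. By Lemma A.4, $\nu_y$ tends to the uniform law along every sequence of configurations with $\sum_j\|y_j\|^4\to0$. Together with Lemma A.7, this proves sufficiency.

For necessity, consider the pairs $(\nu_y,\max_j\|y_j\|^2)$ as $y$ ranges over all configurations. Their closure $\mathcal S$ is compact, when laws on $[0,1]$ carry the weak topology. Let $(\nu,m)\in\mathcal S$. By Lemma A.4, $\nu$ is the law of $G(T)$ with $G(u)=P(M>u)$, for some limit pair $T,M$ with $\|\beta_1\|^2=m$. By (A.11), Lemma A.5 and the continuity of $G$,
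$$\sup_{\alpha>0}\frac{\nu[0,\alpha]}\alpha\le K,\qquad\limsup_{\alpha\to0}\frac{\nu[0,\alpha]}\alpha\le1.$$
The second inequality is strict when $m>0$.

Suppose that (2.1) fails. Pass to a subsequence of the one in Lemma A.7 along which the random pair converges in law. Its limit $(\nu,m)$ lies in $\mathcal S$ and satisfies $P(m>0)>0$. Along this subsequence, the law of $\hat p_n$ converges to $E\nu$. The uniform bound $K$ permits the use of the reverse Fatou lemma, which gives
$$\limsup_{\alpha\to0}\frac{E\nu[0,\alpha]}\alpha<1 .$$
The portmanteau theorem yields the last assertion of Theorem 2.1, and hence necessity. ∎

### A.5 Proofs for Section 3

*Proof of Corollary 3.1.* The first statement of (a) holds because $\Psi$ is eventually bounded away from zero.

For the second, take an orthonormal system $(e_{k,i}\colon k\ge1,\ i\le k^6)$. Given a nonnegative random variable $r$, let $\varepsilon=\pm re_{k,i}$, where $k=\lfloor r\rfloor+1$ and the sign and the index $i$ are uniform. The second moment operator is diagonal, with entries at most $k^{-4}$ in block $k$. Thus $\Psi^2\le\sum_kk^{-2}$, and (2.1) is equivalent to $t^2P(r>t)\to0$.

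In (b), $t^2P(\|\varepsilon\|>t)$ is bounded. The truncated second moment operator has bounded rank and diverging trace, so $\Psi(t)\to\infty$.

For (c), use the construction in (a) with $P(r>t)\sim1/(t^2\log t)$. Then (2.1) holds, and the proof of Lemma A.7 gives $a_n=O_P(n)$. Since $Er^2=\infty$ and $Er<\infty$, one has $\operatorname{tr}\hat\Sigma\to\infty$. Lemma A.4 gives $T_n/\operatorname{tr}\hat\Sigma\to1/4$ in probability, so $T_n\to\infty$. Any scaling factors that make the CUSUM process tight must therefore tend to zero. Every linear functional of $\varepsilon$ has finite variance, so the limit would vanish. ∎

*Proof of Proposition 3.1.* Fix $0<\gamma<\frac12-\frac{3p}8$. For a rapidly increasing sequence of even integers $n_k$, put $N_k=n_k^{1/2+\gamma}$ and $c_k=n_k^{3/8}$. Let $\eta=\sum_k\eta^{(k)}$, with independent layers in mutually orthogonal subspaces. With probability $N_k/n_k$, the layer $\eta^{(k)}$ equals $\pm c_k$ times one of $n_k^2$ orthonormal vectors, with sign and vector chosen uniformly. Otherwise it vanishes. Then
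$$E\|\eta\|^p\le\sum_kn_k^{3p/8-1/2+\gamma}<\infty.$$

Let $n_k$ grow so fast that two properties hold at $n=n_k$. The sum of the lower layers has norm at most $\log n$, and the higher layers are absent from the sample with probability tending to one. Drop the index $k$, and let $N'=N(1+o_P(1))$ count the nonzero innovations in layer $k$. With probability tending to one, they have distinct directions and none occurs at time $0$, $n/2$ or $n$. Evaluating the CUSUM at $n/2$ then gives
$$nT_n\ge c^2N'.$$

Let $Y$ be the data matrix of layer $k$, and let $\Pi$ project onto vectors that are constant on each side of $\hat k$. In the $N'$ occupied directions, $Y^*WY$ has diagonal entries $c^2(4-2/h)$. It has $O_P(N^2h/n)=O_P(N)$ nonzero off-diagonal entries, each at most $4c^2$ in absolute value. Hence
$$\operatorname{tr}(Y^*WY)=c^2N'(4-2/h),\qquad\|Y^*WY\|_2=O_P(c^2\sqrt N).$$

By the maximal ergodic inequality, the proportion of nonzero innovations in every initial and every final segment is $O_P(N/n)$, uniformly in its length. Thus $\|\Pi Y\|_2^2=O_P(c^2N/n)$. By (A.14), centering changes $Y^*WY$ by $O_P(c^2N\sqrt{h/n})$ in trace norm.

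Let $Y_0$ be the data matrix of the lower layers. Taking expectations gives $\|W^{1/2}Y_0\|_2^2=O_P(n\log^2n)$. Its segment means have norm at most $2\log n$, and its segment sums are uniformly $O_P(\sqrt n\log n)$. Therefore $\|\Pi Y_0\|_2^2=O_P(\sqrt n\log^2n)$. The corresponding block of $n\hat C$ has trace $O_P(n\log^2n)$.

Apply the Gaussian versions of (A.6) and Lemma A.3 to the two blocks separately. This yields
$$M_{n\hat C}\le c^2N'\Big(1-\frac1{2h}\Big)+O_P\big(c^2\sqrt N+c^2N\sqrt{h/n}+n\log^2n\big).$$
Each of the three error terms is of smaller order than $c^2N/h=n^{1+\gamma}$. Hence $E\hat p_n=P(M_{n\hat C}\ge nT_n)\to0$ along $(n_k)$. ∎
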